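# The microlocal reach of null-space networks for limited-angle tomography with finitely many views

Claude

*Autonomous unpublished manuscript*

**Abstract.** For compactly supported objects, the limited-angle Radon transform is injective, so null-space networks have nothing to act on. A null space appears when only $K$ views are measured, and it is tempting to identify it with the invisible singularities. We determine which singularities it contains, for objects in the unit disk, a continuous detector, and frequencies proportional to $K\to\infty$. Consider wave packets of a given frequency along a chord with unmeasured normal direction. Apart from borderline cases, those on a centered, possibly empty segment lie asymptotically in the null space, and the others are asymptotically orthogonal to it. This holds for every limiting distribution of the views, and the segment is determined by an equilibrium measure. For equally spaced views we obtain a closed formula that also covers the visible directions. For such views and sums of ellipses, the largest reduction of the squared error that a null-space network can achieve after a spectral filter method is $(c+o(1))/K$, with an explicit constant $c$. Replacing the null space by a numerical kernel with any polynomially small threshold changes this order.

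**Keywords.** Limited-angle tomography, null-space network, data-proximal network, ghosts, semiclassical analysis, logarithmic potential theory

## 1 Introduction

We consider the recovery of a function $u\in L^2(D)$ on the open unit disk $D$ from noisy values of

$$A_hu=\bigl(\mathcal Ru(\psi,\cdot)\bigr)_{\psi\in\Theta_h}. \tag{1.1}$$

Here $\mathcal Ru(\psi,s)$ is the integral of $u$ over the line $x\cdot\omega(\psi)=s$, where $\omega(\psi)=(\cos\psi,\sin\psi)$. The set $\Theta_h$ consists of $K$ views in $I=[-\Phi,\Phi]$, with $0<\Phi<\pi/2$, and $h$ is of order $1/K$.

These data are incomplete in two ways. The limited range makes singularities with normal direction outside $I$ invisible [1], and the finite number of views creates a null space. This paper studies how the two effects are related.

### 1.1 Learned corrections and microlocal consistency

Let $P_h$ be the orthogonal projection onto $\ker(A_h)$. A null-space network [2] has the form $f=\mathrm{id}+P_h\mathcal U$ with a Lipschitz map $\mathcal U$, and so leaves the data of its input unchanged. Frikel, Göppel and Haltmeier [3] relax this to data proximity, $\|A_h(f(z)-z)\|\le\beta$, and relate both architectures to the principle of learning only invisible features [4].

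For a continuum of angles, they prove that null-space networks preserve visible singularities. They also note that these networks are trivial on compactly supported objects [3, Section 4]. In their experiments, a discrete numerical null space stands in for the invisible part [3, Section 5]; see also [5]. This leads to our question: *which singularities can a null-space network change when the object is compactly supported and the views are finite in number?*

### 1.2 Ghosts

Elements of $\ker(A_h)$ are called ghosts, and their description by orthogonal polynomials is classical [6, 7]. Logan [8] proved that the lowest frequency at which ghosts can concentrate is asymptotically $K$. Louis [9] extended the analysis of their frequency distribution to higher dimensions. These results concern the size of the frequency and do not resolve position and direction.

Stefanov [10] gave a phase-space description of the aliasing artifacts of filtered backprojection with equally spaced views and a smooth angular cutoff. That operator is negligible in the invisible directions, where the behavior of $P_h$ depends on the difference between exponentially small and vanishing data. Exact exponential rates for the condition numbers of related Vandermonde matrices were recently found by Shah and Urschel [11]. To our knowledge, the region of phase space occupied by $\ker(A_h)$ has not been determined.

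### 1.3 Contributions and outline

Consider a wave packet at $x$ with frequency $\xi/h$, where $\xi=\pm|\xi|\omega(\varphi)$. Let $\ell$ be the half-length of the chord through $x$ perpendicular to $\xi$, and let $t$ be the distance from $x$ to its midpoint. Suppose that the views have spacing $h$, that $\varphi$ is invisible, and that $|\xi|\ell<\pi$. We prove that, apart from borderline cases, the packet is asymptotically a ghost if

$$\frac{\sin^2\Phi}{\sin^2\varphi}+\frac{\cos^2(|\xi|\ell/2)}{\cos^2(|\xi|t/2)}<1, \tag{1.2}$$

and is otherwise asymptotically orthogonal to all ghosts. Logan's threshold $K$ is the infimum of $|\xi|/h$ over the region (1.2).

Formula (1.2) is a special case of Theorem 3.4, which allows any limiting distribution of the views. Theorem 4.3 adds higher frequencies and visible directions for equally spaced views. Theorem 5.2 then gives the exact asymptotic gain of the best null-space network on sums of ellipses, the phantoms used in [3].

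The proofs use Fekete points and equilibrium measures in an external field [12], together with Hermite's interpolation formula. The suppression of a polynomial near many prescribed zeros is familiar from the theory of incomplete polynomials [12, 13]. The form of (1.2) was suggested by Grünbaum's commuting tridiagonal matrix [14], which the proof does not use. The aliases in the visible directions are those found in [10].

Section 2 collects the tools. Sections 3 and 4 treat general and equally spaced views. Section 5 computes the gain and compares exact and numerical null spaces.

## 2 Mathematical preliminaries

### 2.1 Views and wave packets

Angles are taken in $\mathbb T=\mathbb R/\pi\mathbb Z$, and $J=(\Phi,\pi-\Phi)$ is the set of invisible directions. We let $h\to0$ along a sequence and assume that

$$h\sum_{a\in\Theta_h}\delta_a\to\mu\quad\text{weakly},\qquad \kappa:=\mu(\mathbb T)>0. \tag{2.1}$$

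No separation of the views is required. The data norm is $\|A_hu\|^2=h\sum_{\psi\in\Theta_h}\|\mathcal Ru(\psi,\cdot)\|_{L^2}^2$. Functions are complex valued, and $O(h^\infty)$ means $O(h^r)$ for every $r$.

With $\varphi,\ell,t$ as in Section 1.3, we attach to $(x,\xi)\in D\times\mathbb R^2$ the numbers

$$w=\sqrt{|\xi|^2-(x\cdot\xi)^2}=|\xi|\ell,\qquad m=x_1\xi_2-x_2\xi_1=\pm|\xi|t.$$

Note that $|m|<w$ if $\xi\ne0$.

**Definition 2.1 (Wave packets).** Fix a real radial window $\vartheta\in C_c^\infty(\mathbb R^2)$ with $\|\vartheta\|_{L^2}=1$, and set

$$\vartheta_{h,x}(y)=h^{-1/2}\vartheta\bigl((y-x)/\sqrt h\bigr),\qquad g_{x,\xi}(y)=\vartheta_{h,x}(y)e^{i\xi\cdot y/h}.$$

A *packet at* $(x,\xi)\in D\times\mathbb R^2$ is a sequence $g=g_{x_h,\xi_h}$ with $(x_h,\xi_h)\to(x,\xi)$.

A packet has norm one and is supported in $D$ for small $h$. Since the centers may move, a subsequence argument shows that an $O(h^\infty)$ estimate valid for all packets at all points of a compact set is uniform on that set.

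### 2.2 Chebyshev moments

Let $U_n$ be the Chebyshev polynomials of the second kind, and define

$$M_nu(\psi)=\int_Du(x)U_n(x\cdot\omega(\psi))\,dx=\int_{-1}^1\mathcal Ru(\psi,s)U_n(s)\,ds.$$

Then $\|M_nu\|_\infty\le\sqrt\pi\|u\|$. Let $\mathcal T_n$ be the span of $e^{il\psi}$, $l=-n,-n+2,\dots,n$, with the $L^2$ norm over an interval of length $\pi$. It contains all products of $n$ factors $\sin(\psi-a)$, and its nonzero elements have at most $n$ zeros in $\mathbb T$.

We use the classical singular value decomposition of the Radon transform on the disk [6, 7, 15] in the following form. The map

$$u\mapsto\bigl(\pi^{-1}\sqrt{n+1}\,M_nu\bigr)_{n\ge0} \tag{2.2}$$

is unitary from $L^2(D)$ onto $\bigoplus_n\mathcal T_n$. It sends the Zernike polynomial $e_{n,l}$ to a multiple of $e^{il\psi}\in\mathcal T_n$. Moreover, $e_{n,l}$ is an eigenfunction of the formally symmetric operators

$$\mathcal L=-\operatorname{div}\bigl((\mathrm{id}-xx^\top)\nabla\bigr),\qquad \mathcal J=-i(x_1\partial_2-x_2\partial_1),$$

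with eigenvalues $n(n+2)$ and $l$.

Let $\mathcal T_n^0$ consist of the elements of $\mathcal T_n$ that vanish on $\Theta_h$, and let $\Pi_n$ be the orthogonal projection onto it. Since polynomials are dense in $L^2(-1,1)$, we have $A_hu=0$ if and only if $M_nu\in\mathcal T_n^0$ for all $n$. Hence

$$M_nP_h=\Pi_nM_n,\qquad \Pi_n=0\quad\text{for }n<K. \tag{2.3}$$

**Definition 2.2 (Localized polynomials).** A sequence $F\in\mathcal T_n$, $n=n(h)$, is *localized at* $(w,\varphi,m)$ if

1. $hn\to w$ and $\|F\|_\infty=O(1)$;
2. the frequencies $l$ occurring in $F$ satisfy $hl=m+o(1)$ uniformly;
3. $F=O(h^\infty)$ uniformly outside each neighborhood of $\varphi$ in $\mathbb T$.

**Lemma 2.3 (Moments of a packet).** *A packet $g$ at $(x,\xi)$ satisfies $g=\tilde g+O(h^\infty)$ in $L^2(D)$, where $\tilde g$ is a combination of $e_{n,l}$ with $hn=w+o(1)$ and $hl=m+o(1)$. If $\xi\neq0$, then $M_n\tilde g$ is localized at $(w,\varphi,m)$ for every choice $n=n(h)$ among these degrees.*

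*Proof.* Let $w_h,m_h$ belong to the center $(x_h,\xi_h)$. The principal symbols of $\mathcal L$ and $\mathcal J$ are $w^2$ and $m$. Substituting $y=x_h+\sqrt h\,y'$ shows that $h^2\mathcal L-w_h^2$ and $h\mathcal J-m_h$ map $g$ to $\sqrt h$ times a function of the same form, with window bounded in $C_c^\infty$. By iteration,

$$\|(h^2\mathcal L-w_h^2)^rg\|+\|(h\mathcal J-m_h)^rg\|=O(h^{r/2})\quad\text{for all }r\in\mathbb N.$$

We obtain $\tilde g$ by keeping the terms of the Zernike expansion with $|h^2n(n+2)-w_h^2|\le h^{1/4}$ and $|hl-m_h|\le h^{1/4}$.

Next, $|\hat g(\eta)|=\sqrt h\,|\hat\vartheta((h\eta-\xi_h)/\sqrt h)|$. For $\xi\ne0$, the Fourier-slice theorem therefore gives

$$\|\mathcal Rg(\psi,\cdot)\|_{L^2}=O(h^\infty) \tag{2.4}$$

uniformly outside each neighborhood of $\varphi$. Since $|U_n|\le n+1$ on $[-1,1]$ and $\|M_n(g-\tilde g)\|_\infty=O(h^\infty)$, the last assertion follows. ∎

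### 2.3 Logarithmic potentials

For a finite positive measure $\lambda$ on $\mathbb T$ and $\zeta=\psi+iy$, put

$$V_\lambda(\zeta)=\int\log|\sin(\zeta-a)|\,d\lambda(a),\qquad V_\lambda^*=\max_{\mathbb R}V_\lambda.$$

The function $V_\lambda$ is upper semicontinuous. It increases with $|y|$, because $|\sin\zeta|^2=\sin^2\psi+\sinh^2y$.

For $y>0$ we have $\log|\sin\zeta|-y=\log|1-e^{2i\zeta}|-\log2$. By Fubini's theorem, $V_\lambda-\lambda(\mathbb T)y$ is therefore the Poisson integral of $V_\lambda|_{\mathbb R}$. Letting $y\downarrow0$ shows that $V_\lambda^*$ is also the essential supremum of $V_\lambda$ on $\mathbb R$.

**Lemma 2.4 (Convergence of potentials).** *If $\lambda_h\to\lambda$ weakly, then $V_{\lambda_h}\to V_\lambda$ in $L^1(\mathbb T)$ and locally uniformly off $\mathbb R$. Moreover, $\limsup V_{\lambda_h}(\zeta_h)\le V_\lambda(\zeta)$ whenever $\zeta_h\to\zeta$, and $V_{\lambda_h}^*\to V_\lambda^*$.*

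*Proof.* For the continuous kernels $\max\{\log|\sin|,-R\}$, the potentials converge locally uniformly. Letting $R\to\infty$ gives all assertions but the last, as well as $\limsup V^*_{\lambda_h}\le V_\lambda^*$. The matching lower bound follows from $L^1$ convergence, since $V_\lambda^*$ is an essential supremum. ∎

## 3 The null space for general view distributions

### 3.1 The equilibrium measure

An element of $\mathcal T_n^0$ has $K$ prescribed zeros. The following measure describes the extremal arrangement of the remaining ones.

**Lemma 3.1 (Equilibrium measure and growth bound).** *For $w>\kappa$ there is a unique positive measure $\nu_w$ on $\mathbb T$ of mass $w-\kappa$ such that*

$$G_w:=V_{\mu+\nu_w}-V^*_{\mu+\nu_w}$$

*vanishes on $\operatorname{supp}\nu_w$. If $hn\to w$, the following statements hold.*

1. *There are sets $Z_h\supseteq\Theta_h$ of $n+1$ points in $\mathbb T$ with $h\sum_{a\in Z_h}\delta_a\to\mu+\nu_w$.*
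2. *If $p=p_h\in\mathcal T_n^0$, $\|p\|\le1$ and $\zeta_h\to\zeta$, then $\limsup h\log|p(\zeta_h)|\le G_w(\zeta)$.*

*Proof.* We begin with uniqueness. Let $\nu,\nu'$ be two such measures, with functions $G,G'$. Both have finite logarithmic energy, since for instance $V_\nu\ge V_{\mu+\nu}=V^*_{\mu+\nu}$ on $\operatorname{supp}\nu$. The energy of their difference is

$$-\int(V_\nu-V_{\nu'})\,d(\nu-\nu')=\int G'\,d\nu+\int G\,d\nu'\le0.$$

The difference of two distinct compactly supported measures of equal mass and finite energy has positive energy [12, Lemma I.1.8]. This applies here because $2|\sin(\psi-a)|=|e^{2i\psi}-e^{2ia}|$. Hence $\nu=\nu'$.

For existence, form $Z_h$ by adding $n+1-K$ *free* points to $\Theta_h$ so as to maximize the product of $|\sin(a-a')|$ over all pairs. Put

$$\lambda_h=h\sum_{a\in Z_h}\delta_a,\qquad q_a=\prod_{a'\in Z_h\setminus\{a\}}\sin(\cdot-a').$$

For a free point $a$, the function $h\log|q_a|=V_{\lambda_h-h\delta_a}$ attains its maximum over $\mathbb R$ at $a$.

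Let $\lambda=\mu+\nu$ be a subsequential limit of $\lambda_h$. Every $a\in\operatorname{supp}\nu$ is a limit of free points $a_h$, so Lemma 2.4 gives

$$V_\lambda(a)\ge\limsup V_{\lambda_h-h\delta_{a_h}}(a_h)=\lim V^*_{\lambda_h-h\delta_{a_h}}=V_\lambda^*.$$

This proves existence and, by uniqueness, assertion 1.

Finally, Lagrange interpolation gives $p=\sum_{a\text{ free}}p(a)\,q_a/q_a(a)$. Here $|p(a)|\le\sqrt{n+1}$ and $|q_a(a)|=\|q_a\|_\infty$. Applying Lemma 2.4 to the largest term at $\zeta_h$ proves assertion 2. ∎

**Definition 3.2 (Band and width).** For $w>\kappa$, set

$$B_w=J\cap\operatorname{supp}\nu_w,\qquad \rho_w(\varphi)=\limsup_{\zeta\to\varphi,\ \zeta\notin\mathbb R}\frac{G_w(\zeta)}{|\operatorname{Im}\zeta|}.$$

**Lemma 3.3 (Structure of the band).** *The set $B_w$ is an interval, possibly empty or a point. In its interior, the upper limit defining $\rho_w$ is a limit and equals $\pi$ times the density of $\nu_w$. On $J\setminus B_w$ we have $\rho_w\le0$. Wherever $G_w(\varphi)<0$, we have $\rho_w(\varphi)=-\infty$.*

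*Proof.* Suppose that two points of $B_w$ bound an open interval in $J$ that misses $B_w$. Then $G_w$ is strictly concave on the closed interval and vanishes at both ends. This contradicts $G_w\le0$ on $\mathbb R$.

Near an interior point of $B_w$, the boundary values of $G_w$ vanish. Its restriction to $y>0$ thus extends harmonically by reflection, and $G_w(\zeta)/|y|\to\partial_yG_w(\varphi+i0)$. Differentiation under the integral shows that $\partial_yG_w$ is $\pi$ times the Poisson integral of $\mu+\nu_w$, which identifies the limit.

Near a point of $J\setminus B_w$, the function $G_w$ is smooth and even in $y$, so $G_w(\zeta)\le Cy^2$. The last assertion follows from upper semicontinuity. ∎

### 3.2 Packets in the null space

**Theorem 3.4 (Shape of the null space).** *Assume (2.1), and let $g$ be a packet at $(x,\xi)\in D\times\mathbb R^2$.*

1. *If $w<\kappa$, or if $w>\kappa$ and $|m|>\rho_w(\varphi)$, then $\|P_hg\|=O(h^\infty)$.*
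2. *If $w>\kappa$, $\varphi\in\operatorname{int}B_w$ and $|m|<\rho_w(\varphi)$, then $\|P_hg-g\|=O(h^\infty)$.*

*Proof.* For $w<\kappa$, all degrees in $\tilde g$ are eventually below $K$, and (2.3) applies. Now let $w>\kappa$, write $G=G_w$, and let $F$ be localized at $(w,\varphi,m)$. It suffices to prove $\Pi_nF=O(h^\infty)$ in case 1 and $\Pi_nF=F+O(h^\infty)$ in case 2. Indeed, we can apply this to the worst of the $O(1/h)$ degrees in Lemma 2.3 and use (2.2) and (2.3).

*An analytic cutoff.* For a small $\varepsilon>0$, define the entire function

$$E(\zeta)=F(\zeta)\,\frac1{\sqrt{\pi h}}\int_{\varphi-\varepsilon}^{\varphi+\varepsilon}e^{-(\zeta-a)^2/h}\,da.$$

On $\mathbb R$, the factor multiplying $F$ lies in $[0,1]$, and it equals $1-O(h^\infty)$ for $|\psi-\varphi|\le\varepsilon/2$. By Definition 2.2 and the Gaussian tail bound,

$$h\log|E(\psi+iy)|\le-my+y^2-(|\psi-\varphi|-\varepsilon)_+^2+o(1), \tag{3.1}$$

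uniformly for $|y|\le1$.

We use rectangles $Q=[\psi_-,\psi_+]+i[-d,d]$ with $\pm(\psi_\pm-\varphi)\in[2\varepsilon,3\varepsilon]$ and $0<d\le\varepsilon$. On the real period $|\psi-\varphi|\le\pi/2$,

$$F=\chi_{[\psi_-,\psi_+]}E+O(h^\infty). \tag{3.2}$$

*Case 1.* Choose $c,\varepsilon>0$ such that $G(\zeta)\le(|m|-2c)|y|$ for $|\psi-\varphi|\le3\varepsilon$ and $|y|\le\varepsilon$. Take $\psi_\pm=\varphi\pm2\varepsilon$ and $d\le c$.

Let $p\in\mathcal T_n^0$ with $\|p\|\le1$. Lemma 3.1 and compactness give $h\log|p|\le(|m|-2c)|y|+o(1)$, uniformly on $Q$ and in $p$. On a half of $Q$ where $my\ge0$, estimate (3.1) then yields

$$h\log|Ep|\le-c|y|-(|\psi-\varphi|-\varepsilon)_+^2+o(1).$$

Thus $Ep$ is exponentially small on the three nonreal sides of that half. Cauchy's theorem and (3.2) give $\int Fp=O(h^\infty)$ over a period. Since $\mathcal T_n^0$ is invariant under conjugation, $\Pi_nF=O(h^\infty)$.

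*Case 2.* By Lemma 3.3, choose $c,\varepsilon>0$ such that $[\varphi-3\varepsilon,\varphi+3\varepsilon]\subseteq B_w$ and $G(\zeta)\ge(|m|+2c)|y|$ for $|\psi-\varphi|\le3\varepsilon$ and $|y|\le\varepsilon$. Take $d\le c$ with $|m|d+d^2<\varepsilon^2$, and put

$$W(\zeta)=e^{-V^*_{\mu+\nu_w}/h}\prod_{a\in Z_h}\sin(\zeta-a).$$

By Lemma 2.4, $h\log|W|\le o(1)$ on $\mathbb R$, and $h\log|W|\to G$ in $L^1(\mathbb T)$ and locally uniformly off $\mathbb R$. The $L^1$ convergence allows us to choose $\psi_\pm$, depending on $h$, with $h\log|W(\psi_\pm)|\to0$.

Since $|W|$ increases with $|y|$, estimate (3.1) gives

$$h\log|E/W|\le\begin{cases}|m|d+d^2-\varepsilon^2+o(1)&\text{on the vertical sides of }Q,\\-cd+o(1)&\text{on the horizontal sides of }Q.\end{cases}$$

Hence $E/W$ is exponentially small on $\partial Q$. Define

$$p(\psi)=\sum_{a\in Z_h\cap Q}\frac{E(a)\,W(\psi)}{W'(a)\sin(\psi-a)}.$$

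This polynomial lies in $\mathcal T_n^0$, because $Q$ contains no measured angle. For almost every $\psi$ with $|\psi-\varphi|\le\pi/2$, the residue theorem gives

$$\chi_{[\psi_-,\psi_+]}(\psi)E(\psi)-p(\psi)=\frac{W(\psi)}{2\pi i}\oint_{\partial Q}\frac{E(\zeta)}{W(\zeta)}\,\frac{d\zeta}{\sin(\zeta-\psi)}.$$

As a function of $\psi$, the integral $\oint_{\partial Q}|d\zeta|/|\sin(\zeta-\psi)|$ has only logarithmic singularities at $\psi_\pm$ and is bounded in $L^2$, uniformly in $h$. The left-hand side is therefore exponentially small in $L^2$. By (3.2), $\|F-p\|=O(h^\infty)$. ∎

**Remark 3.5 (Interpretation).** Fix an invisible $\xi$ and a chord perpendicular to it. Along the chord, $w$ is constant and $|m|=|\xi|t$. The null space thus occupies the centered segment $t<\rho_w(\varphi)/|\xi|$. The only invisible cases left undecided are $w=\kappa$, the at most two endpoints of $B_w$, and $|m|=\rho_w(\varphi)$.

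Informally, closely spaced views use up more than their share of the zeros of a polynomial. This limits how fast it can oscillate on $J$, and a packet far from the midpoint of its chord requires fast oscillation.

## 4 Equally spaced views and microlocal consistency

Unless stated otherwise, we now take $h=2\Phi/K$ and $\Theta_h=\{-\Phi+jh:0\le j<K\}$. Then $\mu$ is Lebesgue measure on $I$, and $\kappa=2\Phi$.

### 4.1 The explicit equilibrium measure

**Lemma 4.1 (Width for equally spaced views).** *If $w\ge\pi$, then $B_w=J$ and $\rho_w\equiv w$. If $2\Phi<w<\pi$, put*

$$S_w=\frac{\sin^2\Phi}{\sin^2(w/2)},\qquad q(\zeta)=\frac{(1+\cos w)\sin^2\zeta}{\sin^2\zeta-\sin^2\Phi}-1.$$

*Then $B_w=\{\varphi:\sin^2\varphi\ge S_w\}$, and $\rho_w=-\infty$ on $\mathbb T\setminus B_w$. On $B_w$ we have $\rho_w\le\arccos q$, with equality in the interior.*

*Proof.* For $w\ge\pi$, the measure $w\,d\psi/\pi$ dominates $\mu$ and has constant potential on $\mathbb R$. It therefore equals $\mu+\nu_w$, and $G_w=w|y|$.

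Let $2\Phi<w<\pi$, so that $\sin^2\Phi<S_w<1$. As a Möbius function of $\sin^2\zeta$, the function $q$ maps $[0,S_w]$ onto $(-\infty,-1]\cup\{\infty\}\cup[1,\infty)$. For $y>0$ we have $\sin^2\zeta\notin[0,1]$. The principal branch $H=\arccos q$ is thus holomorphic and $\pi$-periodic there, with $0<\operatorname{Re}H<\pi$ and $H(i\infty)=w$. The boundary values of $\operatorname{Re}H$ are

$$r(\psi)=\begin{cases}\pi,&\sin^2\psi<\sin^2\Phi,\\0,&\sin^2\Phi<\sin^2\psi\le S_w,\\ \arccos q(\psi),&\sin^2\psi>S_w.\end{cases}$$

By the mean value property in the variable $e^{2i\zeta}$, the measure $\lambda=r\,d\psi/\pi$ has mass $w$. It equals $\mu+\nu$, where $\nu\ge0$ has support $\{\sin^2\psi\ge S_w\}$. The Schwarz integral formula reads $\int\cot(\zeta-a)\,d\lambda(a)=-iH(\zeta)$, that is,

$$\partial_\psi V_\lambda=\operatorname{Im}H,\qquad\partial_yV_\lambda=\operatorname{Re}H.$$

For $0<\psi<\pi/2$ and $y>0$ we have $\operatorname{Im}\sin^2\zeta>0$, hence $\operatorname{Im}q<0$ and $\operatorname{Im}H>0$. On $(0,\pi/2)\setminus\{\Phi\}$, the derivative of $V_\lambda|_{\mathbb R}$ is therefore $\operatorname{arcosh}|q|>0$ where $\sin^2\psi<S_w$, and zero elsewhere.

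Since $V_\lambda$ is continuous, even and $\pi$-periodic, it attains its maximum over $\mathbb R$ exactly on $\operatorname{supp}\nu$. Thus $\nu=\nu_w$. The assertions about $\rho_w$ follow from Lemma 3.3 and the continuity of $\partial_yG_w=\operatorname{Re}H$ up to $J$. ∎

### 4.2 The symbol of the null-space projection

The quotient $\cos(\tau\ell/2)/\cos(\tau t/2)$ decreases strictly from $1$ to $0$ on $0\le\tau\le\pi/\ell$, since its logarithmic derivative is negative. For $\varphi\in J$, there is thus a unique value $|\xi|=\Lambda(x,\varphi)$ in $(0,\pi/\ell)$ at which the left-hand side of (1.2) equals one. It satisfies $\Lambda\ell\ge2\Phi$, with equality for $t=0$ and $\varphi=\pi/2$.

**Definition 4.2 (Symbol, regular points and aliases).** For $x\in D$ and $\xi\ne0$, let $N=\#\{k\in\mathbb Z:|m+2\pi k|<w\}$ and

$$\sigma(x,\xi)=\begin{cases}0,&\varphi\in J,\ |\xi|\le\Lambda(x,\varphi),\\1,&\varphi\in J,\ |\xi|>\Lambda(x,\varphi),\\1-1/N,&\varphi\in I.\end{cases}$$

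The point $(x,\xi)$ is *regular* if $\varphi\ne\pm\Phi$, $w\notin\{2\Phi,\pi\}$, $w\pm m\notin2\pi\mathbb Z$, and, when $\varphi\in J$, also $|\xi|\ne\Lambda$. Two points are *aliased* if $w'=w$, $\varphi'=\varphi$ and $m'-m\in2\pi\mathbb Z\setminus\{0\}$.

The regular points form an open set of full measure on which $\sigma$ is locally constant.

**Theorem 4.3 (Symbol of the projection).** *Let the views be equally spaced, and let $g$ be a packet at a regular point $(x,\xi)$. Let $g'$ be a packet at a point $(x',\xi')$, $\xi'\ne0$, that is not aliased with it. Then*

$$\langle P_hg,g'\rangle=\sigma(x,\xi)\langle g,g'\rangle+O(h^\infty).$$

*In particular, $\|P_hg\|^2=\sigma(x,\xi)+O(h^\infty)$.*

*Proof.* For $\varphi\in J$ and $2\Phi<w<\pi$, inequality (1.2) is equivalent to $\cos m>q(\varphi)$, and the reverse inequality to $\cos m<q(\varphi)$. Also, $N=1$ for $w<\pi$. Theorem 3.4 and Lemma 4.1 therefore give $P_hg=\sigma g+O(h^\infty)$ whenever $\varphi\in J$ or $w<\pi$.

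It remains to treat $\varphi\in\operatorname{int}I$ and $w>\pi$. Let $F$ be localized at $(w,\varphi,m)$, and work on the period $[-\pi/2,\pi/2]$. Choose $\theta\in C_c^\infty(\operatorname{int}I)$ equal to one near $\varphi$, and put

$$F_k=\theta F\,e^{2\pi ik(\psi+\Phi)/h},\qquad\mathcal K=\{k\in\mathbb Z:|m+2\pi k|<w\}.$$

Let $\tilde F_k$ be the orthogonal projection of $F_k$ onto $\mathcal T_n$. For fixed $c>0$, the rapid decay of $\hat\theta$ gives

$$|\langle F_k,e^{il\psi}\rangle|\le C_rh^r|hl-m-2\pi k|^{-r-1}\quad\text{if }|hl-m-2\pi k|\ge c. \tag{4.1}$$

We expand in the basis $e^{il\psi}$, $l\equiv n \pmod 2$, and use $w\pm m\notin2\pi\mathbb Z$. This yields $\|\tilde F_k-F_k\|_\infty=O(h^\infty)$ for $k\in\mathcal K$, and $\sum_{k\notin\mathcal K}\|\tilde F_k\|=O(h^\infty)$.

For $p\in\mathcal T_n^0$, Poisson summation gives $\sum_{k\in\mathbb Z}\langle F_k,p\rangle=h\sum_{a\in\Theta_h}(\theta F\bar p)(a)=0$. Hence

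$$\Pi_n\sum_{k\in\mathcal K}\tilde F_k=O(h^\infty). \tag{4.2}$$

On the other hand, $\tilde F_k-F=O(h^\infty)$ on $\Theta_h$ for $k\in\mathcal K$. To remove these small values, take a Schwartz function $L$ with $L(j)=\delta_{0j}$ on $\mathbb Z$ and compact spectrum in $(-w,w)$. As $w>\pi$, a sinc function times a Schwartz function of small bandwidth will do. For small $h$, the functions

$$L_a(\psi)=\sum_{j\in\mathbb Z}(-1)^{nj}L\bigl((\psi-a+j\pi)/h\bigr),\qquad a\in\Theta_h,$$

are uniformly bounded elements of $\mathcal T_n$. Since $2\Phi<\pi$, the matrix $(L_a(a'))_{a,a'\in\Theta_h}$ is the identity up to $O(h^\infty)$. Subtracting a combination of the $L_a$ with coefficients $O(h^\infty)$ thus moves $\tilde F_k-F$ into $\mathcal T_n^0$. Consequently,

$$(\mathrm{id}-\Pi_n)(\tilde F_k-F)=O(h^\infty)\qquad(k\in\mathcal K).$$

Summing over $\mathcal K$ and using (4.2) and $F_0=F+O(h^\infty)$, we obtain

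$$\Pi_nF=\Bigl(1-\frac1N\Bigr)F-\frac1N\sum_{k\in\mathcal K\setminus\{0\}}F_k+O(h^\infty).$$

Now take $F=M_n\tilde g$ and pair with $M_n\tilde g'$. The terms with $k\ne0$ vanish if $w'\ne w$. They are $O(h^\infty)$ by localization if $\varphi'\ne\varphi$, and by (4.1) if $m'\ne m+2\pi k$. Summation over $n$ completes the proof. ∎

For finitely many views, the preservation of visible singularities proved in [3] therefore takes the following form.

**Corollary 4.4 (Range of microlocal consistency).** *Let $g$ be a packet at a regular point with $\varphi\in I$. If $|\xi|(\ell+t)<2\pi$, then*

$$|\langle f(z)-z,g\rangle|\le O(h^\infty)\,\|f(z)-z\|$$

*uniformly over all null-space networks $f$ and inputs $z$. If $|\xi|(\ell+t)>2\pi$, some null-space network has a correction of norm one whose inner product with $g$ is at least $2^{-1/2}-O(h^\infty)$.*

*Proof.* The maximum of $|\langle v,g\rangle|$ over unit vectors $v\in\ker(A_h)$ is $\|P_hg\|$, and each such $v$ is the correction produced by $\mathcal U\equiv v$. At regular points, $N=1$ holds exactly when $w+|m|<2\pi$. ∎

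**Example 4.5 (One-degree spacing).** Take $\Phi=\pi/3$ and $K=120$, the angles used in [3]. At the center of the disk, $\Lambda=2\arcsin(\sin\Phi/\sin\varphi)$. The asymptotic cutoff $\Lambda/h$ rises from $120$ in the middle of the missing wedge to $180$ at its edges. Visible packets at the center acquire a null-space component at frequency $360$, where $\sigma$ jumps from $0$ to $2/3$.

**Example 4.6 (Coalescing views).** Let $h=1/K$, and let the views shrink to the angle $0$, so that $\mu=\delta_0$. For $w>1$, the argument of Lemma 4.1 applies to $H=(w^2-1/\sin^2\zeta)^{1/2}$, whose pole at $0$ supplies the unit atom. Since $w^2-m^2=|\xi|^2(1-|x|^2)$, the region in part 2 of Theorem 3.4 becomes

$$|\xi_2|\sqrt{1-|x|^2}>1.$$

## 5 The gain of null-space post-processing

Spectral filter methods, including Tikhonov regularization, return some $z\in\ker(A_h)^\perp$, whatever the noise and the regularization parameter. For such $z$ and $f=\mathrm{id}+P_h\mathcal U$,

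$$\|u-z\|^2-\|u-f(z)\|^2=\|P_hu\|^2-\|P_hu-P_h\mathcal U(z)\|^2.$$

The largest possible gain is thus $\|P_hu\|^2$, attained when $\mathcal U(z)=u$. We compute it for

$$u=\sum_ic_i\chi_{\Omega_i}, \tag{5.1}$$

a nonempty finite sum with real $c_i\ne0$ and distinct filled ellipses $\Omega_i$ whose closures lie in $D$. The outer unit normal of $\Omega_i$ is denoted by $\mathbf n_i$.

### 5.1 Edges in phase space

By Plancherel's theorem, $T_hv(x,\xi)=(2\pi h)^{-1}\langle v,g_{x,\xi}\rangle$ defines an isometry from $L^2(\mathbb R^2)$ into $L^2(\mathbb R^4)$. We need a standard computation for jump discontinuities.

**Lemma 5.1 (Edge measure).** *For $u$ as in (5.1), the measures $\mathfrak m_h=h^{-1}|T_hu|^2\,dx\,d\xi$ satisfy $\mathfrak m_h(|\xi|>R)\le C(R^{-1}+R^{-2})$ for all $R>0$. On $\{\xi\neq0\}$ they converge vaguely to the measure $\mathfrak m$ given by*

$$\int b\,d\mathfrak m=\frac1{2\pi}\sum_ic_i^2\int_{\partial\Omega_i}\int_{\mathbb R}b(x,\tau\mathbf n_i(x))\,\frac{d\tau}{\tau^2}\,ds(x).$$

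*Proof.* The $\xi$-marginal of $|T_hu|^2$ is the image of $(2\pi)^{-4}|\hat u(\eta)|^2|\hat\vartheta(\eta')|^2\,d\eta\,d\eta'$ under $\xi=h\eta+\sqrt h\,\eta'$. Together with $|\hat u(\eta)|\le C|\eta|^{-3/2}$, this gives the tail bound, for any window in $C_c^\infty$.

Suppose first that $u=\chi_\Omega$. The divergence theorem gives

$$i\xi\,h^{-1/2}T_hu=T_h'u-\frac1{2\pi\sqrt h}\int_{\partial\Omega}\mathbf n\,\vartheta_{h,x}\,e^{-i\xi\cdot y/h}\,ds(y),$$

where $T_h'$ is the transform with window $\nabla\vartheta$. By the tail bound, $T_h'u\to0$ in $L^2(|\xi|>R)$ for every $R>0$.

The boundary term is local in $x$. After a rotation, write $\partial\Omega$ locally as $y_2=\gamma(y_1)$. Up to sign, the integral is then the Fourier transform, at $(\xi_1+\xi_2\gamma'(x_1))/h$, of

$$v(y_1)=(-\gamma'(y_1),1)\,\vartheta_{h,x}(y_1,\gamma(y_1))\,e^{-i\xi_2(\gamma(y_1)-\gamma'(x_1)y_1)/h}.$$

By Plancherel's theorem in $\xi_1$, the squared modulus of the boundary term has integral $(2\pi)^{-1}\|v\|^2$. Its second moment about $\xi_1=-\xi_2\gamma'(x_1)$ is $(2\pi)^{-1}h^2\|v'\|^2$. For bounded $\xi_2$ we have $|v'|\le C/h$, and $v$ vanishes unless $|y-x|\le C\sqrt h$. The second moment, integrated locally in $x$, is therefore $O(h)$.

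Since $\vartheta_{h,x}^2$ is an approximate identity, $|\xi|^2\mathfrak m_h$ converges to the measure

$$(2\pi)^{-1}(1+\gamma'^2)\,dy_1\,d\xi_2=(2\pi)^{-1}ds\,d\tau$$

on the points $(y,\tau\mathbf n(y))$.

Distinct ellipses have finitely many common boundary points, so their limit measures are mutually singular. For a sum, the mixed terms thus vanish in the limit by the Cauchy–Schwarz inequality. ∎

### 5.2 Exact and numerical null spaces

For a function $0\le b\le1$ on phase space, put $u_b=T_h^*(bT_hu)$. This is a superposition of packets centered in a fixed compact subset of $D$, and

$$\langle u_b,u\rangle=h\int b\,d\mathfrak m_h,\qquad\|u_b\|^2\le h\int b\,d\mathfrak m_h. \tag{5.2}$$

**Theorem 5.2 (Largest gain of a null-space network).** *For equally spaced views and $u$ as in (5.1),*

$$\lim_{h\to0}\frac{\|P_hu\|^2}h=\frac1\pi\sum_ic_i^2\int_{\partial\Omega_i}\int_0^\infty\sigma(x,\tau\mathbf n_i(x))\,\frac{d\tau}{\tau^2}\,ds(x)\in(0,\infty).$$

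*At a boundary point with invisible normal direction $\varphi$, the inner integral equals $1/\Lambda(x,\varphi)$.*

*Proof.* The right-hand side is $\int\sigma\,d\mathfrak m$. It is finite because $\sigma=0$ for $|\xi|<2\Phi$, and positive because every ellipse has invisible normals.

We first remove aliases. Fix $x\in\partial\Omega_i$ with normal direction $\varphi\ne\pm\Phi$. Only finitely many boundary points have this normal direction, so $m'/w'$ takes finitely many values on the corresponding points of $\operatorname{supp}\mathfrak m$. Hence, for all but countably many $\tau$, the point $(x,\tau\mathbf n_i(x))$ is regular and aliased with no point of $\operatorname{supp}\mathfrak m$.

Given $\varepsilon\in(0,1)$, choose a compact set $\Sigma\subseteq\{|\xi|>\Phi\}$ of such points with $\mathfrak m(\{|\xi|\ge\Phi\}\setminus\Sigma)<\varepsilon$. Being aliased is a closed relation. Thus $\Sigma$ has a compact neighborhood in $\{|\xi|>\Phi\}$ that consists of regular points and contains no aliased pair. Let $0\le b\le1$ be continuous, supported in this neighborhood, and equal to one on $\Sigma$. Put $b_0=\chi_{\{|\xi|\le\Phi\}}$ and $b_1=1-b-b_0$, so that

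$$u=u_{b_0}+u_b+u_{b_1}.$$

Theorem 3.4 gives $P_hu_{b_0}=O(h^\infty)$. By Lemma 5.1 and (5.2), $\|u_{b_1}\|^2\le h(\varepsilon+o(1))$. Also $\|u_b\|^2,\|u_{\sigma b}\|^2\le Ch$, with $C$ independent of $\varepsilon$.

Theorem 4.3 holds uniformly for pairs of points in $\operatorname{supp}b$, so

$$\|P_hu_b\|^2=\langle u_{\sigma b},u_b\rangle+O(h^\infty).$$

Packets with separated values of $\xi$ are orthogonal up to $O(h^\infty)$, which gives $\langle u_{\sigma b},u_{b_0}\rangle=O(h^\infty)$. Consequently,

$$\|P_hu_b\|^2=h\int\sigma b\,d\mathfrak m_h-\langle u_{\sigma b},u_{b_1}\rangle+O(h^\infty).$$

Since $\sigma b$ is continuous, these estimates yield $h^{-1}\|P_hu\|^2=\int\sigma\,d\mathfrak m+O(\sqrt\varepsilon)+o(1)$. Let $\varepsilon\to0$. ∎

**Example 5.3 (A centered disk).** For the indicator of the disk of radius $R<1$, we have $t=0$ and $\ell=\sqrt{1-R^2}$. Using $\sum_{k\ge1}1/(k(4k^2-1))=2\log2-1$, the limit in Theorem 5.2 is

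$$\frac{2R\sqrt{1-R^2}}\pi\left(\int_\Phi^{\pi/2}\frac{d\varphi}{\arcsin(\sin\Phi/\sin\varphi)}+\frac{2\Phi}\pi(2\log2-1)\right).$$

The first term comes from the invisible arcs and the second from aliasing on the visible arcs.

In computations, singular values below a threshold $\beta$ are treated as zero [3, 5]. This replaces $P_h$ by $P_h^\beta=\chi_{[0,\beta^2]}(A_h^*A_h)$. It is observed in [3] that such a threshold behaves like a data-space budget. In the present model, it changes even the order of the null-space component.

**Corollary 5.4 (Polynomially small budgets).** *Let $\beta=h^r$ with fixed $r>0$, and let $g$ be a packet at a point with $\xi\neq0$ and $\varphi\in J$. For small $h$, the map $z\mapsto z+g$ is data-proximal with budget $\beta$, and $P_h^\beta g=g+O(h^\infty)$. For $u$ as in (5.1),*

$$\|P_h^\beta u\|^2/\|P_hu\|^2\to\infty.$$

*Proof.* By (2.4), $\|A_hg\|=O(h^\infty)$, and the spectral theorem gives $\|g-P_h^\beta g\|\le\|A_hg\|/\beta$.

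Let $0\le b\le1$ be continuous with compact support in $\{x\in D,\ \xi\ne0,\ \varphi\in J\}$. Then $\langle u_b,u\rangle=\langle u_b,P_h^\beta u\rangle+O(h^\infty)$. By (5.2) and the Cauchy–Schwarz inequality,

$$\liminf_{h\to0} h^{-1}\|P_h^\beta u\|^2\ge\int b\,d\mathfrak m.$$

The right-hand side can be made arbitrarily large, since $\tau^{-2}$ is not integrable at zero. Theorem 5.2 completes the proof. ∎

## 6 Conclusion

With finitely many views, the invisible part of phase space splits into two regions. A null-space network can insert any packet from one of them and has negligible effect on the other. An equilibrium measure locates the interface, and for equally spaced views it is given by (1.2). Data-proximal networks reach both regions with any polynomially small budget. For equally spaced views, we also obtained the sharp frequency range of microlocal consistency and the exact asymptotic gain of null-space post-processing on sums of ellipses.

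The results are asymptotic and concern the disk with a continuous detector. They do not cover the pixel and ray discretization on a square used in [3]. The transition across the interface remains open, as does the shape of the null space on domains without a decomposition like (2.2).
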